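# Identifying Heterogeneity with Repeated Sample Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

The extreme contrast test (ECT) of Xiao, Gu and Chen picks the two most extreme of $K$ data blocks on one part of the data and compares them on the remaining fraction $\gamma$. We ask what this test becomes when it is averaged over $B$ random splits. The average is asymptotically normal for every $B\le\infty$, and we find its exact detection boundary for each $\gamma$ and $B$. When $K^{1-\beta}$ blocks are heterogeneous and $1/2<\beta<3/4$, it reaches the optimal boundary, which even the unsplit maximum test misses. For this, $K^{\sqrt{3-4\beta}+o(1)}$ splits are necessary and sufficient. Against symmetric alternatives on that boundary its Pitman efficiency is $\sqrt{\gamma(2-\gamma)}$, and a suitably random $\gamma$ makes it asymptotically equivalent to the Neyman–Pearson test. As $\gamma\to1$, the average over all splits becomes the Wald statistic. The results are proved in the Gaussian limit experiment, and those on size and sparse power are then transferred to M-estimators computed on actual splits.

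## 1 Introduction

Before estimates held at many sites are pooled, one should check which parameter components the sites share. Xiao, Gu and Chen (2025) proposed a re-normalized Wald test and the ECT for this purpose. Splitting gives the ECT a normal null limit for any number of blocks, but it costs power. Suppose that $K^{1-\beta}$ blocks are shifted by $\sqrt{2r\log K}$ standard errors. With equal variances, their Theorem 4 places the threshold of the ECT at $r=(1-\sqrt{1-\beta})^2/(1-\gamma)$. For $\beta>1/2$ their combined test has the same threshold. The best possible threshold (Ingster, 1997; Donoho and Jin, 2004) is

$$
r_{\rm opt}(\beta)=\begin{cases}(\beta-1/2)_+,&\beta\le 3/4,\\ (1-\sqrt{1-\beta})^2,&\beta>3/4.\end{cases}
$$

There are thus two losses. Splitting costs a factor $1/(1-\gamma)$, which is 3 at the recommended $\gamma=2/3$. Looking only at the extremes costs a further factor when $\beta<3/4$. Since the split is arbitrary, it is natural to repeat it and average the statistics. One might expect this to repair the first loss at most. We show that it repairs both.

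Selecting the largest mean on one subsample and testing it on another goes back to Cox (1975). Vovk (2020) revisited that example with e-values, which can be averaged over splits, and Kim and Ramdas (2025) proved minimax rates for a related split test. General rules for merging splits guard against worst-case dependence and are conservative (Meinshausen et al., 2009; DiCiccio et al., 2020). Guo and Shah (2025) calibrate an aggregate of a fixed number of splits by subsampling. Fava (2025) proves a central limit theorem for many splits when the fitted rule converges, which fails for a pair selected under the null. Fava (2026) treats non-convergent rules in cross-fitting under a locality condition. For false discovery control, Dai et al. (2023) show that repeated splitting nearly restores the full-data ranking of normal means.

This paper determines the null law, the detection boundary and the efficiency of the averaged ECT when $K$ and $B$ grow together. To our knowledge, these were not known for any repeated version of Cox's procedure. The boundary $r_{\rm opt}$ itself is attained by higher criticism, which however has trivial power on the boundary (Ditzhaus and Janssen, 2018). The averaged ECT, tuned to the size of the shift, attains the Neyman–Pearson power there when $\beta<3/4$.

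We borrow three tools. The Gaussian representation of a split is standard in selective inference (see Rasines and Young, 2023). The use of hypercontractivity to quantify the instability of a maximizer follows Benjamini et al. (1999) and Chatterjee (2014). The passage to actual splits uses a coupling bound of Bobkov (2018).

Section 2 gives the setting. Section 3 studies a fixed split proportion, and Section 4 combines different proportions. Section 5 treats M-estimators and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries and Notations

Let $\phi$, $\Phi$ and $z_\alpha$ be the standard normal density, distribution function and upper $\alpha$-quantile. Write $\bar\Phi=1-\Phi$, and let $N$ be a standard normal variable. We use $\|Y\|_q=(E|Y|^q)^{1/q}$, and $a\sim b$ means $a/b\to1$. Limits are taken as $K\to\infty$. For $\gamma\in(0,1)$ put

$$
\rho=\sqrt{1-\gamma},\qquad s=\sqrt\gamma,\qquad \tau=\rho^2,\qquad \kappa=\frac{\gamma}{2-\gamma}=\frac{1-\tau}{1+\tau},\qquad L=\sqrt{2\log K}.
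$$

There are $K$ independent blocks, and block $k$ holds $n_k$ i.i.d. observations. Let $\theta_k$ be one component of its parameter. The other components may vary freely between blocks. The null hypothesis is $\mathcal H_0:\theta_1=\dots=\theta_K$.

**Assumption 1 (Asymptotic linearity).** There are constants $q\ge2$ and $C$ such that, for every $k$, we have $n\le n_k\le Cn$, and the estimator computed from $m\ge0$ observations $O_1,\dots,O_m$ of block $k$ satisfies

$$
\Big\|\hat\theta_{k,m}-\theta_k-\frac{\sigma_k}{m\vee1}\sum_{i\le m}f_k(O_i)\Big\|_q\le\frac{C}{m\vee 1}.
$$

Here $Ef_k=0$, $Ef_k^2=1$, $\|f_k\|_{2q}\le C$ and $C^{-1}\le\sigma_k\le C$. An estimator $\hat\sigma_k$ from the whole block satisfies $\|1\wedge|\hat\sigma_k-\sigma_k|\|_q\le Cn^{-1/2}$.

Lemma 5 verifies this for convex losses under conditions of the kind used by Xiao et al. (2025), with $q$ equal to their moment index $v$.

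A split sends each observation independently to the second part with probability $\gamma$. Let $\hat\theta_k^{[1]}$, $\hat\theta_k^{[2]}$ and $\hat\theta_k$ be the estimates from the two parts and from the whole block. With $\bar\theta=K^{-1}\sum_k\hat\theta_k$, set

$$
\hat U_k=\rho\sqrt{n_k}\,(\hat\theta_k^{[1]}-\bar\theta)/\hat\sigma_k,\qquad 
\hat V_k=s\sqrt{n_k}\,(\hat\theta_k^{[2]}-\bar\theta)/\hat\sigma_k .
$$

The studentized ECT statistic is $\hat T=T(\hat U,\hat V)$, where

$$
T(u,v)=\frac{v_{k^+}-v_{k^-}}{\sqrt2},\qquad k^+=\arg\max_k u_k,\quad k^-=\arg\min_k u_k .
$$

With a common standard error, $\bar\theta$ cancels and this is the original contrast.

Its limit is the following *Gaussian experiment*. The data are $X\sim\mathcal N(\vartheta,I_K)$, where $\vartheta_k=\sqrt{n_k}(\theta_k-\theta_0)/\sigma_k$ for a reference value $\theta_0$. A split draws an independent $Z\sim\mathcal N(0,I_K)$ and forms

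$$
U=\rho X+sZ,\qquad V=sX-\rho Z,\qquad T=T(U,V). \tag{1}
$$

The vectors $U$ and $V$ are independent. Under $\mathcal H_0$ we take $\vartheta=0$, and then $T\sim\mathcal N(0,1)$ exactly. Sections 3 and 4 concern this experiment.

## 3 The Averaged Extreme Contrast Test

### 3.1 The Null Distribution

Let $T_1,T_2,\dots$ come from independent splits of the same data. Define

$$
\bar T_B=\frac1B\sum_{j\le B}T_j,\qquad \bar T_\infty=E(T\mid X),\qquad v_K=\operatorname{Var}_{\mathcal H_0}(\bar T_\infty).
$$

The null variance of $\bar T_B$ is $\mathrm{sd}_B^2=v_K+(1-v_K)/B$, which depends only on $K$, $\gamma$ and $B$. The *averaged ECT* rejects when $S_B=\bar T_B/\mathrm{sd}_B$ exceeds $z_\alpha$.

**Theorem 1 (Asymptotic normality).** *Fix $\gamma\in(0,1)$. Then*

$$
v_K\sim\frac{(1-\gamma)\sqrt\kappa}{2\pi}\,\Gamma\Big(\frac{3-\gamma}{2-\gamma}\Big)^2(4\pi\log K)^{1/(2-\gamma)}\,K^{-\kappa}. \tag{2}
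$$

*Under $\mathcal H_0$, $S_B\to\mathcal N(0,1)$ in distribution for every sequence $B=B_K\in\{1,2,\dots,\infty\}$.*

In particular, $B^{-1/2}\sum_jT_j$ is asymptotically standard normal exactly when $Bv_K\to0$. At $\gamma=2/3$, almost $\sqrt K$ splits of one data set can be added as if they were independent.

### 3.2 The Wald Statistic as a Limit

In the Gaussian experiment the re-normalized Wald statistic is

$$
W=\frac{\sum_k(X_k-\bar X)^2-(K-1)}{\sqrt{2K-2}}.
$$

Xiao et al. (2025) show that it is asymptotically independent of a single ECT statistic. Nevertheless, it is an endpoint of the family of averaged ECT statistics.

**Theorem 2 (Wald limit).** *There is an absolute constant $C$ such that, under $\mathcal H_0$, for all $K\ge2$ and $\gamma\in(0,1)$,*

$$
\|S_\infty-W\|_2\le C(1-\gamma)\log K .
$$

### 3.3 Local Alternative Power Comparison

Fix $\beta\in(0,1)$ and $r>0$, and suppose that

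$$
K^{1-\beta+o(1)}\text{ entries of }\vartheta\text{ equal }\pm\mu,\quad\text{the others vanish},\qquad \mu^2/L^2\to r. \tag{3}
$$

The signs are arbitrary. After conditioning on the parameters, this includes the local alternative of Xiao et al. (2025) with equal variances.

**Theorem 3 (Detection boundary).** *Fix $\gamma$, let $\log B/\log K\to b\in[0,\infty]$, and put $\nu=\min(b,\kappa)$. Define*

$$
r^*(\beta,\gamma,b)=\frac{(1-u)_+^2}{1-\gamma},\qquad
u=\begin{cases}\sqrt{1-\beta+\nu/2},&(1-\gamma)\nu\le2\gamma(1-\beta),\\[2pt] \sqrt{(1-\gamma)(1-\beta)}+\sqrt{\gamma\nu/2},&\text{otherwise.}\end{cases}
$$

*Under (3), the power of the averaged ECT tends to $1$ if $r>r^*$ and to $\alpha$ if $r<r^*$.*

The case $b=0$ is the single-split boundary, so $K^{o(1)}$ splits do not move it. Taking more than $K^{\kappa}$ splits moves it no further.

**Corollary 1 (Optimality).** *For every $\beta\in(0,1)$, $\inf_\gamma r^*(\beta,\gamma,\infty)=r_{\rm opt}(\beta)$. For $1/2<\beta<3/4$,*

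$$
r^*(\beta,\gamma,b)=r_{\rm opt}(\beta)\iff \kappa=\sqrt{3-4\beta}\ \text{ and }\ b\ge\sqrt{3-4\beta}.
$$

Table 1 evaluates the formula at $\gamma=2/3$, which is exactly optimal at $\beta=11/16$. For a given shift in $\theta$, the entries are proportional to the required sample size.

*Table 1. Detection thresholds for $r$.*

| Test | $\beta=0.6$ | $\beta=11/16$ | $\beta=0.8$ | $\beta=0.9$ |
|---|---|---|---|---|
| ECT, one split | 0.405 | 0.583 | 0.917 | 1.403 |
| ECT, $K^{1/4}$ splits | 0.228 | 0.344 | 0.554 | 0.829 |
| ECT, $K^{1/2}$ or more splits | 0.113 | 0.188 | 0.325 | 0.502 |
| Maximum test, no splitting | 0.135 | 0.194 | 0.306 | 0.468 |
| Optimal | 0.100 | 0.188 | 0.306 | 0.468 |

We next compute the power on the optimal boundary. The ECT treats both signs alike, so we use the symmetric mixture

$$
\vartheta_k\overset{\rm iid}{\sim}(1-\epsilon)\delta_0+\tfrac\epsilon2(\delta_\mu+\delta_{-\mu}),\qquad
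K\epsilon^2(\cosh\mu^2-1)\to\lambda^2,\qquad \mu^2/L^2\to r\in[0,\tfrac14), \tag{4}
$$

with $\mu>0$ and $0<\lambda<\infty$. For $r>0$ this is the boundary point $\beta=1/2+r$. The case $r=0$ includes dense alternatives. By Lemma 3, the Neyman–Pearson test, which knows $\theta_0$, $\mu$ and $\epsilon$, has limiting power $\Phi(\lambda-z_\alpha)$. Put

$$
\mu_K(\gamma)=\frac{\sqrt{1-\gamma}}{2-\gamma}\,L .
$$

**Theorem 4 (Efficiency).** *Fix $\gamma$ and assume (4). If $\mu-\mu_K(\gamma)\to d\in\mathbb R$ and $Bv_K\to\omega\in[0,\infty]$, the power of the averaged ECT tends to $\Phi(\lambda\sqrt{\rm eff}-z_\alpha)$, where*

$$
{\rm eff}=\sqrt{\gamma(2-\gamma)}\;e^{-(2-\gamma)d^2}\,\frac{\omega}{1+\omega}
$$

*and the last factor is $1$ for $\omega=\infty$.*

At $\gamma=2/3$, $d=0$ and $\omega=\infty$, the Pitman efficiency is $\sqrt8/3\approx0.94$.

## 4 Combining Split Proportions

The remaining loss disappears when the split proportion is also random. For a probability law $\Lambda$ on $(0,1)$, let $\bar T_\Lambda=\int\bar T_\infty(\gamma)\,\Lambda(d\gamma)$. This is the average of the ECT statistic over splits whose proportions are drawn from $\Lambda$. Let $S_\Lambda$ be $\bar T_\Lambda$ divided by its null standard deviation.

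**Theorem 5 (Full efficiency).** *Assume (4), and let ${\rm LR}$ be its likelihood ratio against $\vartheta=0$. There are laws $\Lambda=\Lambda_K$, not depending on $\epsilon$, such that under $\mathcal H_0$*

$$
\log{\rm LR}=\lambda S_\Lambda-\lambda^2/2+o_p(1),\qquad S_\Lambda\to\mathcal N(0,1).
$$

*Hence the test $S_\Lambda>z_\alpha$ is asymptotically most powerful.*

The laws are given explicitly in the proof. They depend on $\mu$. If only the boundary matters, no tuning is needed.

**Corollary 2 (Adaptation).** *Let $(\gamma_i)_{i\ge1}$ be dense in $(0,1)$. Reject if $S_\infty(\gamma_i)>\sqrt{i(i+1)/\alpha}$ for some $i$. This test has level at most $\alpha$ for every $K$. Under (3) its power tends to $1$ whenever $r>r_{\rm opt}(\beta)$.*

## 5 Distributed M-Estimation

We now return to actual splits.

**Algorithm 1 (Averaged ECT).**

1. Each block sends $n_k$, $\hat\theta_k$ and $\hat\sigma_k$ to the server.
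2. For $j=1,\dots,B$, each block draws a fresh split and sends $\hat\theta_k^{[1]}$. The server requests $\hat\theta_k^{[2]}$ from the two selected blocks and computes $\hat T_j$.
3. Reject if $\hat S_B=B^{-1}\sum_j\hat T_j/\mathrm{sd}_B>z_\alpha$.

For $B=\infty$, the average means the conditional expectation given the data.

**Theorem 6 (Actual splits).** *Fix $\gamma$, and let $\nu$ be as in Theorem 3. Suppose that Assumption 1 holds and that, for some $\eta>0$,*

$$
n\ge K^{\nu+3/q},\qquad \max_k|\vartheta_k|=O(L),\qquad \frac1K\sum_k|\vartheta_k|\le K^{-\nu/2-\eta}.
$$

*Then Algorithm 1 can be coupled with the Gaussian experiment so that $\hat S_B-S_B\to0$ in probability. The same holds for the statistic of Theorem 5 when $r>0$, with $\nu=\sqrt{1-4r}$.*

Thus Theorems 1 and 4, Theorem 3 for $\beta>\nu/2$, and Theorem 5 for $r>0$ hold for M-estimators. At $\gamma=2/3$, any number of splits is allowed when $K\le n^{2q/(q+6)}$. With many moments this is almost $n^2$, whereas the local power analysis of Xiao et al. (2025) assumes $K=o(\sqrt n)$.

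## 6 Conclusions

Averaging over splits removes both power losses of the ECT. The split proportion then decides which sparsity level is detected optimally, with the Wald test at one end and the boundary of the maximum test at the other.

Some questions remain. We have not determined the power on the boundary for $\beta\ge3/4$, and the growth condition in Theorem 6 is only sufficient. Theorem 2, Corollary 2 and the case $r=0$ of Theorem 5 are proved only in the Gaussian experiment. We report no simulations. The normal approximation may be slow, so for moderate $K$ it is safer to simulate critical values from (1), whose null law has no unknown parameters.

## Appendix A: Proofs for the Main Theorems

### A.1 Notation and lemmas

Norms and inner products of functions refer to the standard Gaussian measure. A quantity is *negligible* if it is $O(K^{-a})$ for every $a$.

Let $P_\rho f(x)=Ef(\rho x+sZ)$. If $f=\sum_mf_m$ is the Hermite expansion by degree, then $P_\rho f=\sum_m\rho^mf_m$. Nelson's (1973) hypercontractive inequality states that

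$$
\|P_\rho f\|_p\le\|f\|_{1+\tau(p-1)},\qquad p\ge2.
$$

Let $R(x)=\max_kx_k-\min_kx_k$. We have $T=V\cdot\nabla R(U)/\sqrt2$ and $\partial U/\partial\rho=V/s$. This gives the identity on which the analysis rests:

$$
\bar T_\infty=\frac s{\sqrt2}\,\partial_\rho P_\rho R(X)=\frac s{\sqrt2}\sum_mm\rho^{m-1}R_m(X). \tag{5}
$$

The function $|\partial_kR|$ is the indicator of an event of probability $2/K$, and $2/(1+\tau)=1+\kappa$. Hypercontractivity therefore gives

$$
\sum_k\big\|P_\rho|\partial_kR|\big\|_2^2\le K(2/K)^{1+\kappa}\le4K^{-\kappa}. \tag{6}
$$

Write $R=ER+\sum_kg(x_k)+D$, where $g(x)=E(R\mid X_1=x)-ER$ under the null. The function $g$ is even and centered, and $g'(x)=\Phi(x)^{K-1}-\Phi(-x)^{K-1}$. Define

$$
h_\rho=\frac s{\sqrt2}\,\partial_\rho P_\rho g,\qquad c(\tau)=\|P_{\sqrt\tau}\,g\|_2^2,\qquad \Psi(x)=Eg(x+N).
$$

Let $M$ be the maximum of $K-1$ independent standard normals. Then $\Psi'(x)=E\bar\Phi(M-x)-E\bar\Phi(M+x)$. Define $t$ by $\bar\Phi(t)=1/K$, so that $L-t\to0$ and $e^{-t^2}\sim4\pi K^{-2}\log K$. For $|\tau|<1$ put

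$$
Q(\tau)=\Gamma\Big(1+\frac1{1+\tau}\Big)^2\frac{e^{-t^2/(1+\tau)}}{2\pi\sqrt{1-\tau^2}} .
$$

The following lemmas are proved in Appendix B.

**Lemma 1.** *For $K\ge4$ and $0<\rho<1$, $\|P_\rho D\|_2\le CK^{-\kappa}$ with $C$ absolute. Under the null, $\|\bar T_\infty-\sum_kh_\rho(X_k)\|_2=O(K^{-3\kappa/4})$, uniformly for $\rho$ in compact subsets of $(0,1)$.*

**Lemma 2.** *Uniformly for $\tau$ in compact subsets of $[0,1)$,*

$$
c''(\tau)\sim2Q(\tau)+2Q(-\tau),\qquad 0\le c'(\tau)\le CQ(\tau)/t^2 .
$$

*Uniformly for $|x|\le t/2$,*

$$
E\phi(M-x)\sim(t-x)\,E\bar\Phi(M-x)\sim\Gamma(2-x/t)\,\phi(t-x).
$$

**Lemma 3.** *Assume (4). Let $\ell_\mu(x)=e^{-\mu^2/2}\cosh(\mu x)-1$ and $Y=\sum_k\ell_\mu(X_k)/(\sqrt K\|\ell_\mu\|_2)$. Under the null, the summands of $Y$ satisfy Lyapunov's condition, and $\log{\rm LR}=\lambda Y-\lambda^2/2+o_p(1)$.*

**Lemma 4.** *Let $U\sim\mathcal N(a,I_K)$, with $a$ arbitrary and $K\ge2$. For $0<x\le1$, the two largest coordinates are within $x$ of each other with probability at most $CxL$.*

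### A.2 Proof for Theorem 1

*Variance.* We have $\langle P_\rho g,P_{\rho'}g\rangle=c(\rho\rho')$. Differentiating in both variables and applying Lemma 2 gives, uniformly on compact subsets of $(0,1)^2$,

$$
\langle h_\rho,h_{\rho'}\rangle=\tfrac12ss'\{c'(\rho\rho')+\rho\rho'c''(\rho\rho')\}\sim ss'\rho\rho'\,Q(\rho\rho'). \tag{7}
$$

Hence $K\|h_\rho\|_2^2$ is equivalent to the right side of (2). By Lemma 1, so is $v_K$, and $S_\infty-\sum_kh_\rho(X_k)/\sqrt{v_K}\to0$ in $L^2$.

*The case $B=\infty$.* We have $\sqrt2\,h_\rho(X_1)=E\{V_1g'(U_1)\mid X_1\}$. Truncating $V_1$ at $\log K$ bounds $\|h_\rho\|_p$ by $\log K\,\|P_\rho|g'|\|_p$ plus a negligible term. Since $|g'|\le1$ and $E|g'|\le2/K$, hypercontractivity gives

$$
\frac{K\|h_\rho\|_p^p}{v_K^{p/2}}\le K^{\psi(p)+o(1)},\qquad \psi(p)=1-\frac p{1+\tau(p-1)}+\frac{\kappa p}2 .
$$

Here $\psi(2)=0$ and $\psi'(2)=-\kappa^2/2<0$. Lyapunov's condition thus holds for some $p>2$, and $S_\infty\to\mathcal N(0,1)$.

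*Finite $B$.* Let $|f|\le1$. Deleting block $k$ changes $T$ only if that block is selected. It therefore changes $E\{f(T)\mid X\}$ by at most $2P_\rho|\partial_kR|(X)$. The Efron–Stein inequality and (6) give

$$
\operatorname{Var}\big[E\{f(T)\mid X\}\big]\le16K^{-\kappa}.
$$

Since $T$ is standard normal, $E\{f(T)\mid X\}\to Ef(N)$ in probability. By truncation $E(T^2\mid X)\to1$ in probability, and clearly $E(|T|^3\mid X)=O_p(1)$.

It follows that the conditional law of $\sqrt B(\bar T_B-\bar T_\infty)$ given $X$ tends to $\mathcal N(0,1)$ in probability. Along subsequences with constant $B$, use characteristic functions and $v_K\to0$. Along subsequences with $B\to\infty$, use the Berry–Esseen theorem. This variable is thus asymptotically independent of every function of $X$. Finally,

$$
S_B=\frac{\sqrt{v_K}}{\mathrm{sd}_B}\,S_\infty+\frac1{\sqrt B\,\mathrm{sd}_B}\,\sqrt B(\bar T_B-\bar T_\infty), \tag{8}
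$$

and the squared coefficients sum to $1+o(1)$. ∎

### A.3 Proof for Theorem 2

The range is even, so its odd Hermite components vanish. It is also symmetric and depends only on the projection of $x$ orthogonal to $(1,\dots,1)$. Hence $R_2=aW$ for some $a$. Gaussian integration by parts and $x\cdot\nabla R=R$ give $a=E(RW)=ER/\sqrt{2K-2}$. In particular,

$$
\|R_2\|_2^2=a^2\ge C^{-1}K^{-1}\log K. \tag{9}
$$

Put $\tau_0=1/(2\log K)$. Applying (6) at $\tau_0$ gives

$$
\sum_mm\tau_0^{m-1}\|R_m\|_2^2=\sum_k\|P_{\sqrt{\tau_0}}\,\partial_kR\|_2^2\le4K^{-1+2\tau_0}=4e/K .
$$

Suppose $y=\tau/\tau_0\le1/2$. Then $my^{m-1}\le4y^3$ for $m\ge4$, so

$$
\|\partial_\rho P_\rho R-2\rho aW\|_2^2=\sum_{m\ge4}m^2\tau^{m-1}\|R_m\|_2^2\le16e\,y^3/K .
$$

By (9), this is at most $C(\tau\log K)^2\|2\rho aW\|_2^2$. Normalizing in (5) proves the claim. If $y>1/2$, the trivial bound $\|S_\infty-W\|_2\le2$ suffices. ∎

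### A.4 Proof for Theorem 3

Write $X=\vartheta+\xi$, $A_\pm=\{k:\vartheta_k=\pm\mu\}$ and $A=A_+\cup A_-$. By symmetry assume $|A_+|\ge|A|/2$. Theorem 1 gives $\mathrm{sd}_B=K^{-\nu/2+o(1)}$. For $B=\infty$, averages over splits mean conditional expectations given $X$.

Define

$$
\mathcal C_\pm=\{(z,y):z^2\le1-\beta,\ \rho(z\pm\sqrt r)+sy\ge1\},\qquad \chi=1-\beta-\min_{\mathcal C_+}(z^2+y^2).
$$

The set $\mathcal C_+$ is closed and convex, so the minimizer $(z^*,y^*)$ is unique. Its coordinates are nonnegative. The number $u$ in the theorem is the maximum of $\rho z+sy$ subject to $z^2\le1-\beta$ and $z^2+y^2\le1-\beta+\nu/2$. Hence $r<r^*$ implies $\chi<-\nu/2$, and $r>r^*$ implies $\chi>-\nu/2$.

Let $T^0$ and $k_0^\pm$ be the statistic and labels computed from the blocks outside $A$. Since $K-|A|\sim K$, Theorem 1 gives $\bar T_B^0/\mathrm{sd}_B\to\mathcal N(0,1)$. Moreover,

$$
\sqrt2\,(T-T^0)=\Delta_++\Delta_-,\qquad \Delta_\pm=\pm(V_{k^\pm}-V_{k_0^\pm})\,1\{k^\pm\in A\}.
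$$

The event $\max_k|V_k|>\log K$ contributes negligibly to all expectations below.

*Step 1: an upper bound on selection.* The event $\mathcal G=\{\max_{k\in A}|\xi_k|\le\sqrt{2\log|A|}\}$ depends only on $X$, and its probability tends to $1$. The event $\max_{k\notin A}U_k\le L-1$ has negligible probability, because $K\bar\Phi(L-1)/\log K\to\infty$.

Outside that event, if $\mathcal G$ holds and $k^+=k\in A_\pm$, then $(\xi_k,Z_k)/L$ satisfies the constraints of $\mathcal C_\pm$ up to $o(1)$. Also $\mathcal C_-\subset\mathcal C_+$ and $P(\xi_k^2+Z_k^2\ge aL^2)=K^{-a}$. A union bound gives

$$
P(\mathcal G,\ k^+\in A)\le K^{\chi+o(1)}. \tag{10}
$$

The same holds for $k^-$. Therefore $E(|\bar T_B-\bar T_B^0|;\mathcal G)\le K^{\chi+o(1)}$. If $\chi<-\nu/2$, this is $o(\mathrm{sd}_B)$ and the power tends to $\alpha$.

*Step 2: a lower bound on selection.* Given $X$, the $U_k$ are independent, and $P(\max_{k\notin A_+}U_k\le L)\to1$. Thus

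$$
P(k^+\in A_+\mid X)\ge(1-o_p(1))(1-e^{-\Sigma}),\qquad \Sigma=\sum_{k\in A_+}\bar\Phi\Big(\frac{L-\rho X_k}s\Big).
$$

Fix $0\le z<\sqrt{1-\beta}$. The number of $k\in A_+$ with $\xi_k\ge zL$ is binomial with mean $K^{1-\beta-z^2+o(1)}\to\infty$. Each such $k$ contributes at least $K^{-\{1-\rho(z+\sqrt r)\}_+^2/\gamma+o(1)}$ to $\Sigma$. Taking $z$ close to $z^*$ gives

$$
P(\Sigma\ge K^{\chi-\eta})\to1\quad\text{for every }\eta>0. \tag{11}
$$

*Step 3: the case $\chi>0$.* By Step 2, $P(k^+\in A_+)\to1$. A block in $A_+$ is less likely to be the minimum than a block outside $A$, so $P(k^-\in A_+)\to0$. Also, $T-s(\vartheta_{k^+}-\vartheta_{k^-})/\sqrt2$ is standard normal. Markov's inequality then gives

$$
\bar T_B\ge(1-o_p(1))\,s\mu/\sqrt2-O_p(1).
$$

Since $\mathrm{sd}_B\le1$, the power tends to $1$.

*Step 4: the case $-\nu/2<\chi\le0$.* We must show that selections from $A$ raise the statistic, apart from rare exceptions. The minimizer is not the origin, so $\rho(z^*+\sqrt r)+sy^*=1$. The corresponding value of $V_k/L$ is $w=s(z^*+\sqrt r)-\rho y^*$, and we claim that $w>0$.

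If $z^*<\sqrt{1-\beta}$, then $(z^*,y^*)$ is parallel to $(\rho,s)$ and $w=s\sqrt r$. Otherwise $y^{*2}=-\chi<\kappa/2<s^2$, and $w=(s-y^*)/\rho>0$.

Let $\mathcal B_\pm=\{k^\pm\in A,\ \Delta_\pm<1\}$. For large $K$, $\mathcal B_+$ is contained in the union of

$$
\{k^+\in A_-\},\qquad\{k^+\in A_+,\ V_{k^+}\le wL/2\},\qquad\{k^+\in A,\ V_{k_0^+}\ge wL/4\}.
$$

For the first two events, Step 1 applies with $\mathcal C_+$ replaced by a closed subset that omits $(z^*,y^*)$. The minimum of $z^2+y^2$ over such a subset is strictly larger. For the third event, $V_{k_0^+}$ is standard normal and independent of $(U,(\xi_k)_{k\in A})$, so (10) gains a factor $K^{-w^2/16}$. The same arguments apply to $\mathcal B_-$. Hence $P(\mathcal G\cap\mathcal B_\pm)\le K^{\chi-c_0}$ for some $c_0>0$ and all large $K$.

Now average the inequality

$$
\Delta_++\Delta_-\ge1\{k^+\in A_+\}-\sum_\pm(1+|\Delta_\pm|)1_{\mathcal B_\pm}
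$$

over the splits. The subtracted terms average to $O_p(K^{\chi-c_0}\log K)$. Choose $0<\eta<\min(c_0,\chi+\nu/2)$. Then $BK^{\chi-\eta}\to\infty$. By (11) and the conditional Chebyshev inequality, the indicator averages to at least $K^{\chi-\eta}/4$ with probability tending to $1$. Thus $(\bar T_B-\bar T_B^0)/\mathrm{sd}_B\to\infty$ in probability. ∎

### A.5 Proof for Corollaries 1 and 2

For $\beta\le3/4$ the first formula for $u$ always applies, since $\nu\le\kappa$. Let $1/2<\beta<3/4$ and $r_0=\beta-1/2$. Completing the square gives

$$
(1-\rho\sqrt{r_0})^2-u^2=(1+\tau)\Big(\sqrt{r_0}-\frac\rho{1+\tau}\Big)^2+\frac{\kappa-\nu}2 .
$$

So $r^*\ge r_0$. Equality holds exactly when $\nu=\kappa$ and $r_0=\tau/(1+\tau)^2=(1-\kappa^2)/4$, which is the stated condition.

Now take $b=\infty$. If $\beta\le1/2$, then $u^2\ge1/(1+\tau)$, so $r^*\to0$ as $\gamma\to1$. If $\beta\ge3/4$, then $r^*\to(1-\sqrt{1-\beta})^2$ as $\gamma\to0$. No smaller value is possible, because no test is consistent below $r_{\rm opt}$. This proves Corollary 1.

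In Corollary 2, Chebyshev's inequality bounds the level by $\sum_i\alpha/\{i(i+1)\}=\alpha$. If $r>r_{\rm opt}$, continuity in $\gamma$ gives an $i$ with $r>r^*(\beta,\gamma_i,\infty)$. The proof of Theorem 3 shows that $S_\infty(\gamma_i)\to\infty$ in probability. ∎

### A.6 Proof for Theorem 4

For later use, we allow a sequence of proportions tending to $\gamma$. Since $g$ is even and centered, $\langle P_\rho g,\ell_\mu\rangle=\Psi(\rho\mu)$. We have $\rho\mu/t\to\tau/(1+\tau)<1/2$ and $\mu/(t-\rho\mu)\to\rho$. Lemma 2 gives

$$
\langle h_\rho,\ell_\mu\rangle=\frac{s\mu}{\sqrt2}\Psi'(\rho\mu)\sim\frac{s\rho}{\sqrt2}\,\Gamma\Big(1+\frac1{1+\tau}\Big)\phi(t-\rho\mu).
$$

Also $\|\ell_\mu\|_2^2\sim e^{\mu^2}/2$, and

$$
\mu^2+(t-\rho\mu)^2-\frac{t^2}{1+\tau}=(1+\tau)\Big(\mu-\frac{\rho t}{1+\tau}\Big)^2\to(1+\tau)d^2 .
$$

Together with (7) and Lemma 1, this yields

$$
\langle S_\infty,Y\rangle\to(1-\tau^2)^{1/4}e^{-(1+\tau)d^2/2}. \tag{12}
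$$

Up to $o_p(1)$, both $S_\infty$ and $Y$ are sums over blocks that satisfy Lyapunov's condition. They are therefore jointly asymptotically normal under the null. By (8), so are $S_B$ and $Y$, with limiting correlation $\sqrt{\rm eff}$. Lemma 3 and Le Cam's third lemma give the power. ∎

### A.7 Proof for Theorem 5

Both $S_\Lambda$ and $Y$ have norm $1$. By Lemma 3, it suffices to find $\Lambda$ with $\langle S_\Lambda,Y\rangle\to1$.

*The case $r>0$.* Let $\gamma$ correspond to $\kappa=\sqrt{1-4r}$. For $|d|\le\sqrt L$, define $\gamma_d$ by $\mu_K(\gamma_d)=\mu-d$. Then $\gamma_d\to\gamma$ uniformly. Let $\Lambda$ be the law of $\gamma_d$ when $d$ has density proportional to

$$
v_K(\gamma_d)^{-1/2}\,e^{-d^2/(1-\kappa)},\qquad |d|\le\sqrt L .
$$

Then $\bar T_\Lambda$ is a positive multiple of $H=E_d\{S_\infty(\gamma_d);|d|\le\sqrt L\}$, where $E_d$ integrates over $d\sim\mathcal N(0,(1-\kappa)/2)$.

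Fix $d$ and $d'$, with corresponding $\rho$ and $\rho'$. Direct algebra gives

$$
\frac1{1+\rho\rho'}-\frac1{2(1+\rho^2)}-\frac1{2(1+\rho'^2)}
=\frac{(1+\rho^2)(1+\rho'^2)}{2(1-\rho^2\rho'^2)}\cdot\frac{(d-d')^2}{L^2}.
$$

By (7) and Lemma 1, it follows that $\langle S_\infty(\gamma_d),S_\infty(\gamma_{d'})\rangle\to e^{-(d-d')^2/(2\kappa)}$.

All these correlations are bounded by $1$, so dominated convergence applies. Using also (12) and $1+\tau=2/(1+\kappa)$, we obtain

$$
\|H\|_2^2\to E_dE_{d'}\,e^{-(d-d')^2/(2\kappa)}=\kappa^{1/2},
$$

$$
\langle H,Y\rangle\to\Big(\frac{2\sqrt\kappa}{1+\kappa}\Big)^{1/2}E_d\,e^{-d^2/(1+\kappa)}=\kappa^{1/4}.
$$

Hence $\langle S_\Lambda,Y\rangle\to1$.

*The case $r=0$.* Let $\rho_1\in(0,1)$ solve $t\rho_1/(1+\rho_1^2)=\mu$, so that $\tau_1=\rho_1^2\to0$. Let $\Lambda$ make $\arcsin\rho$ uniform on $(0,\arcsin\rho_1)$. The density of $\rho$ is then proportional to $1/s$. By (5), $\bar T_\Lambda$ is a positive multiple of $P_{\rho_1}R-ER$.

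By (9), this function has norm at least $C^{-1}\tau_1K^{-1/2}$. The remainder $D$ has no Hermite component of degree below $2$, so Lemma 1 gives

$$
\|P_{\rho_1}D\|_2\le4\tau_1\|P_{1/2}D\|_2\le C\tau_1K^{-3/5}.
$$

It therefore suffices to show that the correlation of $P_{\rho_1}g$ and $\ell_\mu$ tends to $1$.

Put $y=t\rho_1\mu=t^2\tau_1/(1+\tau_1)=(1+\tau_1)\mu^2$. By Lemma 2, uniformly for $0\le\tau\le\tau_1$ and $0\le x\le\rho_1\mu$,

$$
c''(\tau)\le(4+o(1))\,\phi(t)^2\cosh\frac{t^2\tau}{1+\tau},\qquad
\Psi''(x)\ge(2-o(1))\,\phi(t)\,e^{-\tau_1\mu^2/2}\cosh(tx).
$$

Both $c$ and $\Psi$ vanish at $0$ together with their first derivatives. Integrating twice gives

$$
c(\tau_1)\le(4+o(1))\frac{\phi(t)^2}{t^4}(\cosh y-1),\qquad
\Psi(\rho_1\mu)\ge(2-o(1))\frac{\phi(t)}{t^2}\,e^{-\tau_1\mu^2/2}(\cosh y-1).
$$

Since $\cosh y-1=e^y(1-e^{-y})^2/2$, the correlation satisfies

$$
\frac{\Psi(\rho_1\mu)}{\sqrt{c(\tau_1)(\cosh\mu^2-1)}}\ge(1-o(1))\frac{1-e^{-y}}{1-e^{-\mu^2}}\ge1-o(1).\qquad∎
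$$

### A.8 Proof for Theorem 6

We use the following result of Bobkov (2018). If $Y_i$ are independent and centered with $\sum_iEY_i^2=1$, and $q\ge1$, then the quantile coupling of $\sum_iY_i$ with $N$ satisfies

$$
E\Big|\sum_iY_i-N\Big|^q\le C_q\sum_iE|Y_i|^{q+2}. \tag{13}
$$

*Step 1: coupling one block.* Write $f_i=f_k(O_i)$, and let $I_i$ indicate that observation $i$ goes to the second part. Put

$$
\tilde\xi_k=\frac1{\sqrt{n_k}}\sum_if_i,\qquad
\tilde Z_k=-\frac1{\rho s\sqrt{n_k}}\sum_i(I_i-\gamma)f_i,\qquad a_k^2=\frac1{n_k}\sum_if_i^2 .
$$

Let $\xi_k$ be the standard normal quantile transform of $\tilde\xi_k$. For each split, let $Z_k$ be the quantile transform of $\tilde Z_k$ under its conditional law given the data. Atoms are resolved with independent uniform variables. Given the data and $\xi$, the $Z_k$ are independent standard normals across blocks and splits. So $X=\vartheta+\xi$ and these vectors $Z$ form the experiment (1).

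By (13) and $q+2\le2q$, we have $\|\tilde\xi_k-\xi_k\|_q\le Cn^{-1/2}$. Rosenthal's inequality gives $\|a_k^2-1\|_q\le Cn^{-1/2}$. On $\{a_k^2\ge1/2\}$, applying (13) conditionally gives

$$
E(|\tilde Z_k-a_kZ_k|^q\mid\text{data})\le Cn^{-q/2}\,n_k^{-1}\sum_i|f_i|^{q+2}.
$$

The complement has probability $O(n^{-q/2})$, and on it the conditional moments of $\tilde Z_k$ are bounded by Hoeffding's inequality. Hence $\|\tilde Z_k-Z_k\|_q\le Cn^{-1/2}$.

The sums of $f_i$ over the two parts are $\rho\sqrt{n_k}(\rho\tilde\xi_k+s\tilde Z_k)$ and $s\sqrt{n_k}(s\tilde\xi_k-\rho\tilde Z_k)$. The two brackets are bounded in $L^{2q}$. The size $m$ of either part is binomial, so $\|Em/(m\vee1)-1\|_{2q}\le Cn^{-1/2}$. Applying Assumption 1 conditionally on the split, we obtain

$$
\frac{\rho\sqrt{n_k}(\hat\theta_k^{[1]}-\theta_0)}{\sigma_k}=U_k+e_k,\qquad
\frac{s\sqrt{n_k}(\hat\theta_k^{[2]}-\theta_0)}{\sigma_k}=V_k+e_k',
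$$

with $\|e_k\|_q+\|e_k'\|_q\le Cn^{-1/2}$.

*Step 2: one split.* Decrease $\eta$ so that $\eta\le(1-\nu)/(2q+2)$, and put $x=K^{-\nu/2-\eta}$. The growth condition gives $Kn^{-q/2}\le x^{q+1}$. In particular, $K^{-1/2}+n^{-1/2}=o(x)$. For $e^*=\max_k(|e_k|+|e_k'|)$ we get $Ee^*\le Cx$ and $P(e^*>x)\le Cx$.

By Assumption 1,

$$
\sqrt n\,|\bar\theta-\theta_0|\le CK^{-1}\sum_k|\vartheta_k|+O_p(K^{-1/2}+n^{-1/2}).
$$

With a union bound for the $\hat\sigma_k$, this shows that the event

$$
\mathcal E=\Big\{\max_k|\sigma_k/\hat\sigma_k-1|\le x,\ \sqrt n\,|\bar\theta-\theta_0|\le Cx\Big\}
$$

has probability tending to $1$ for large enough $C$. It depends only on the data. On $\mathcal E$,

$$
\delta:=\max_k\big(|\hat U_k-U_k|+|\hat V_k-V_k|\big)\le Ce^*+Cx\Big(1+\max_k|U_k|+\max_k|V_k|\Big).
$$

Hence $E(\delta;\mathcal E)\le Cx\log K$ and $P(\mathcal E,\ \delta>Cx\log K)\le Cx$.

The vectors $\hat U$ and $U$ select the same labels unless the top or bottom spacing of $U$ is at most $2\delta$. By Lemma 4, this happens on $\mathcal E$ with probability at most $Cx\log^2K$. Moreover,

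$$
|\hat T-T|\le2\delta+4\max_k|V_k|\,1\{\text{the labels differ}\}.
$$

Truncating $\max_k|V_k|$ at $\log K$ gives $E(|\hat T-T|;\mathcal E)\le Cx\log^3K$.

*Step 3: averaging.* This bound is preserved by averaging over splits, and by conditioning on the data and $\xi$ when $B=\infty$. Since $x\log^3K=o(\mathrm{sd}_B)$, the first claim follows.

All constants are uniform for $\gamma$ in compact subsets of $(0,1)$, so the bound can also be integrated against $\Lambda$. Section A.7 and Theorem 1 give $\|\bar T_\Lambda\|_2=K^{-\kappa/2+o(1)}$ with $\kappa=\sqrt{1-4r}$. This proves the second claim. ∎

## Appendix B: Proofs for the Lemmas

**Proof of Lemma 1.** By symmetry it suffices to treat the maximum. We have

$$
\max_kx_k=\int\Big(1\{y>0\}-\prod_k1\{x_k\le y\}\Big)dy .
$$

The operator $P_\rho$ maps the product to $\prod_k\{\Phi(y)+\zeta_k\}$, where the $\zeta_k$ are independent and centered. Their variance $v(y)$ satisfies $v(y)\le\bar\Phi(y)^{1+\kappa}$ by hypercontractivity. Also $\Phi(y)^2+v(y)\le\Phi(y)$, since each factor lies in $[0,1]$.

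The remainder collects the terms that involve at least two coordinates. Their squared norm is

$$
\sum_{j\ge2}\binom Kjv^j\,\Phi^{2(K-j)}\le K^2v^2(\Phi^2+v)^{K-2}\le K^2\,\bar\Phi^{2+2\kappa}\,\Phi^{K-2}.
$$

Minkowski's inequality and $\Phi\bar\Phi\le C\phi$ now give

$$
\|P_\rho D\|_2\le CK\int_0^1p^\kappa(1-p)^{(K-4)/2}\,dp\le CK^{-\kappa}.
$$

For $\rho_1>\rho$, the Hermite expansion gives

$$
\|\partial_\rho P_\rho D\|_2\le\sup_m\big(m\rho^{m-1}\rho_1^{-m}\big)\,\|P_{\rho_1}D\|_2 .
$$

Choosing $\rho_1$ so that its exponent is $3\kappa/4$ and using (5) proves the second claim. ∎

**Proof of Lemma 2.** The variable $G=t(M-t)$ converges to the standard Gumbel law. We first show that $Ee^{-aG}$ is bounded in $K$ for every $a\ge0$.

- On $\{M>t\}$ we have $e^{-aG}\le1$.
- On $\{0\le M\le t\}$, monotonicity of the Mills ratio gives $K\bar\Phi(M)\ge\phi(M)/\phi(t)\ge e^{-G/2}$. Since $\bar\Phi(M)$ has the ${\rm Beta}(1,K-1)$ law, $E\{K\bar\Phi(M)\}^j\le j!$.
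- The event $\{M<0\}$ contributes at most $e^{(a+a^2/2)t^2}2^{2-K}\to0$.

Thus $e^{-aG}$ is uniformly integrable, and its mean tends to $\Gamma(1+a)$.

Let $(N_1,N_2)$ be standard normals with correlation $\tau$ and joint density $\phi_\tau$. Let $M'$ be a copy of $M$, with $M$, $M'$ and $(N_1,N_2)$ independent. Gaussian integration by parts gives $c'(\tau)=Eg'(N_1)g'(N_2)$ and $c''(\tau)=Eg''(N_1)g''(N_2)$. The function $g''$ is the sum of the densities of $M$ and $-M$. Hence, for $\tau\ge0$,

$$
c''(\tau)=2E\phi_\tau(M,M')+2E\phi_{-\tau}(M,M'),\qquad 0\le c'(\tau)\le2P(N_1>M,N_2>M').
$$

For $|\tau|<1$ we have the exact identities

$$
\phi_\tau\Big(t+\frac at,\,t+\frac bt\Big)=\phi_\tau(t,t)\exp\Big\{-\frac{a+b}{1+\tau}-\frac{a^2-2\tau ab+b^2}{2t^2(1-\tau^2)}\Big\},
$$

$$
\phi\Big(t-x+\frac at\Big)=\phi(t-x)\exp\Big\{-a\Big(1-\frac xt\Big)-\frac{a^2}{2t^2}\Big\}.
$$

The quadratic terms in the exponents are nonpositive and tend to zero. For the densities, substitute $a=G$ and $b=G'=t(M'-t)$. For the tails, integrate over $a>G$ and $b>G'$. Uniform integrability gives all the claims along any sequence on which $\tau$ or $x/t$ converges, and this is the stated uniformity. ∎

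**Proof of Lemma 3.** This is the normal regime of Ingster (1997), and we include a short argument. We have ${\rm LR}=\prod_k\{1+\epsilon\ell_\mu(X_k)\}$, $\|\ell_\mu\|_2^2=\cosh\mu^2-1$ and $P_\rho\ell_\mu=\ell_{\rho\mu}$. For $2<p\le3$, hypercontractivity gives

$$
\|\ell_\mu\|_p^2\le\cosh\{(p-1)\mu^2\}-1\le Ce^{(p-2)\mu^2}\|\ell_\mu\|_2^2 .
$$

The Lyapunov ratio is therefore at most $C(e^{p\mu^2}/K)^{(p-2)/2}$. It tends to zero if $2pr<1$, and such a $p$ exists because $r<1/4$. Consequently $\max_k|\epsilon\ell_\mu(X_k)|\to0$ and $\sum_k\epsilon^2\ell_\mu(X_k)^2\to\lambda^2$ in probability. Expanding the logarithm completes the proof. ∎

**Proof of Lemma 4.** Let $y_k=\max_{l\ne k}U_l-a_k$. The normal hazard rate at $y$ is at most $1+y_+$, so

$$
\bar\Phi(y_k)-\bar\Phi(y_k+x)\le x\,\{2+(y_k)_+\}\,\bar\Phi(y_k).
$$

Given the other coordinates, the left side is the probability that $U_k$ is the largest by a margin of at most $x$. Likewise $\bar\Phi(y_k)$ is the probability that it is the largest, and on that event $(y_k)_+\le|U_k-a_k|$. Summing over $k$ gives the bound $x(2+E\max_k|U_k-a_k|)\le CxL$. ∎

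**Lemma 5.** *Assumption 1 holds for M-estimators with sandwich standard errors if $n\le n_k\le Cn$ and the following conditions hold uniformly in $k$.*

1. *The loss is convex. The parameter set is compact and convex, has bounded diameter, and contains a ball of fixed radius around the true value.*
2. *On that ball, the Hessian and the outer product of the gradient are Lipschitz, with Lipschitz constants bounded in $L^{2q}$.*
3. *At the true value, the gradient and Hessian are bounded in $L^{2q}$. The gradient covariance and the expected Hessian $H$ have eigenvalues bounded away from zero.*

*Proof.* The argument follows Zhang et al. (2013). Let $\bar g$ and $\bar H$ be the empirical gradient and Hessian at the true value, based on $m\ge1$ observations. Their errors are $O(m^{-1/2})$ in $L^{2q}$. Outside an event of probability $O(m^{-q})$, these errors are below a small constant and the averaged Lipschitz constants are bounded.

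The empirical loss is then strongly convex on a fixed ball. By convexity its minimizer lies inside that ball, within $C|\bar g|$ of the true value. Taylor expansion shows that the estimation error differs from $-H^{-1}\bar g$ by at most $C(|\bar H-H||\bar g|+|\bar g|^2)$, which is $O(1/m)$ in $L^q$. On the exceptional event the difference is at most $C(1+|\bar g|)$, which also contributes $O(1/m)$. For $m=0$, use any fixed point of the parameter set.

Finally, the sandwich standard error is a locally Lipschitz function of two empirical matrices. Outside the exceptional event, their errors are $O(m^{-1/2})$ in $L^q$. This gives the bound on $\hat\sigma_k$. ∎
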